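# Partitioning Uniform Hypergraphs under Tensor Spectral Norm Perturbations: Algorithm, Optimal Error and Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghoshdastidar and Dukkipati bounded the error of hypergraph partitioning by multilinear SVD when the flattened affinity tensor is close to an ideal one. We give a polynomial-time method that needs closeness only in the tensor spectral norm, which is at most the norm of every flattening. Consider an $m$-uniform hypergraph with affinities in $[0,1]$, or more generally with nonnegative affinities of bounded codegree, and any number of clusters of any sizes $n_j\ge m$. Under a perturbation of norm $\Delta$, the method misclusters $O(\sum_j\min\{n_j,\Delta^2/n_j^{m-1}\})$ vertices, and this order cannot be improved in general. For equal clusters, we show that partial recovery is possible in polynomial time up to relative perturbation $1/2$, and impossible beyond it. In contrast, multilinear SVD can fail at relative perturbation $O(k^{1-m/2})$ with $k$ clusters.

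## Introduction

Many grouping problems come with similarities among $m\ge3$ objects at a time. These form a symmetric tensor $\mathbf W$, and a common way to cluster the objects is to flatten $\mathbf W$ into an $n\times n^{m-1}$ matrix $\widehat W$ (Govindu 2005).

Ghoshdastidar and Dukkipati (2015) run $k$-means on the rows of the matrix of $k$ leading left singular vectors of $\widehat W$. We call this the *SVD method*. Their Proposition 4 compares $\mathbf W$ with the ideal tensor $\mathbf W^*$ of the true partition. It assumes that all clusters have size at least $\max\{\epsilon n/k,2m-1\}$, that $n$ is large enough, that $k$-means is solved exactly, and that

$$\|\widehat W\widehat W^T-\widehat{W^*}\widehat{W^*}^T\|_2\le\tfrac1{16}\left(\tfrac{\epsilon n}{2k}\right)^m n^{-\alpha}.\tag{1}$$

It concludes that the misclustered fraction is at most $kn^{-2\alpha}$.

Sharper results are now known for independent random noise (Chien, Lin, and Wang 2019; Han et al. 2022). For deterministic perturbations, the natural measure is the tensor spectral norm, and earlier guarantees are of three kinds. The first kind uses this norm but relies on exact rank-one approximation or on a search over all labelings (Mu, Hsu, and Goldfarb 2015; Auddy and Yuan 2023; Zhou and Zhu 2026). The second is efficient, but its tolerance vanishes as the problem grows. It is inverse in the dimension for the power method of Anandkumar et al. (2014). Reduction to a graph (Ghoshdastidar and Dukkipati 2017) shrinks the signal by $k^{1-m/2}$ and need not shrink the perturbation. The third kind tolerates constant relative error, but measures it in the larger norm of a flattening or a sum-of-squares relaxation (Ma, Shi, and Steurer 2016; Schramm and Steurer 2017).

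We avoid these restrictions by using the nonnegativity of affinities. The closest technique is that of Barak, Kelner, and Steurer (2014), who maximize nonnegative forms in quasi-polynomial time, with additive error proportional to the norm of a flattening. We borrow their use of conditioning, square roots of marginals and an entropy potential. Guessing a few vertices of a dense set goes back at least to Bhaskara et al. (2010). For general nonnegative forms, Bhattiprolu et al. (2017) obtain an approximation factor $O(n^{m/4-1/2})$ in polynomial time.

Our contributions are as follows. **(1)** We solve the relaxed associativity problem in polynomial time, within a factor $1-\gamma$ of every vertex set of bounded codegree (Theorem 3). **(2)** From this we derive the main result, a perturbation bound in the tensor spectral norm with no factor $k$ and no balance condition (Theorem 4). A companion matrix argument removes the factor $k$ under (1) itself (Proposition 5). **(3)** We show that the error bound is optimal and determine the exact breakdown point (Proposition 6 and Theorem 7). **(4)** We prove that the SVD method has no such guarantee, so a new algorithm is needed (Proposition 8).

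## Affinity tensors and their norms

Fix $m\ge3$ and put $r=\lfloor m/2\rfloor+1$. Constants in $O(\cdot)$ may depend on $m$. An *affinity tensor* on a set $\mathcal V$ of $n$ vertices is a symmetric tensor of order $m$ that vanishes when two indices coincide. We write $\mathbf T(x_1,\dots,x_m)$ for the multilinear form of $\mathbf T$, and $\mathbf T(x)=\mathbf T(x,\dots,x)$. For $S\subseteq\mathcal V$, let $h_S=\mathbf 1_S/\sqrt{|S|}$, and let $x_S$ be $x$ with its entries outside $S$ set to zero.

**Definition 1.** *The spectral norm $\|\mathbf T\|$ is the maximum of $|\mathbf T(x_1,\dots,x_m)|$ over unit vectors $x_1,\dots,x_m$.*

One has $\|\mathbf T\|\le\|\widehat T\|_2\le\|\mathbf T\|_F$. For a unit vector $x$ and disjoint sets $S_l$,

$$\textstyle\sum_l\|x_{S_l}\|^m\le1.\tag{2}$$

By (2) and Hölder's inequality, the norm of a sum of tensors supported on disjoint vertex sets is the largest of their norms.

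Let $C_1,\dots,C_k$ partition $\mathcal V$, with $n_j=|C_j|$ and $h_j=h_{C_j}$. The *ideal tensor* $\mathbf W^*$ equals $1$ on tuples of distinct vertices from one cluster, and $0$ elsewhere. Write $(s)_m=s(s-1)\cdots(s-m+1)$, $\lambda(s)=(s)_m/s^{m/2}$ and $\lambda_j=\lambda(n_j)=\mathbf W^*(h_j)$. For $s\ge m$ we have $e^{-m}s^m\le(s)_m\le s^m$. Maclaurin's inequality gives

$$\mathbf W^*(x_{C_j})\le\lambda_j\langle x,h_j\rangle^m\qquad\text{for }x\ge0.\tag{3}$$

To score a family of disjoint sets, we match sets to clusters one-to-one in the best way. A vertex is *misclustered* unless it lies in the set matched to its cluster.

**Definition 2.** *Let $\mathbf T\ge0$, and let $\mathrm{Assoc}(C)=\mathbf T(\mathbf 1_C)$. A set $C$ is $B$-spread if $\mathrm{Assoc}(C)>0$ and, for all $u_1,\dots,u_r\in C$,*

$$\sum_{u_{r+1},\dots,u_m\in C}\mathbf T_{u_1\dots u_m}\le B\,\frac{\mathrm{Assoc}(C)}{|C|^r}.$$

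The left side is the *codegree* of $u_1,\dots,u_r$ in $C$. Nothing is required of the entries outside $C^m$.

## Hypergraph partitioning algorithm

The squared associativity of Ghoshdastidar and Dukkipati is $\sum_j\mathbf W(h_j)^2$. We treat one term at a time and relax $h_j$ to a nonnegative unit vector, written as the entrywise square root of a distribution $\nu$ on $\mathcal V$.

For a distribution $\pi$ on $m$-tuples, $\pi(\cdot\mid\tau)$ denotes the law of the next coordinate given the prefix $\tau$, which may be empty. For $B\ge1$ and $0<\gamma<1$, set

$$\beta=\frac{\gamma}{2r\,m!},\quad M=\frac{2B}{\beta^2},\quad\delta=\frac\gamma{20r},\quad t=\left\lceil\frac{M^2}{\delta^4}\right\rceil,\quad N=\left\lceil\frac{8r\log n}\gamma\right\rceil.$$

---

**Algorithm 1** Relaxed associativity maximization

**Given:** A nonzero affinity tensor $\mathbf T\ge0$; parameters $B,\gamma$.

1. Let $\nu$ be uniform on $\mathcal V$.
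2. Repeat $N$ times:
   - (a) Let $\pi(u_1,\dots,u_m)\propto\mathbf T_{u_1\dots u_m}\sqrt{\nu(u_1)\cdots\nu(u_m)}$.
   - (b) Draw $t$ independent tuples from $\pi$. Cut them to prefixes $\tau_1,\dots,\tau_t$ whose lengths are independent and uniform on $\{0,\dots,r-1\}$.
   - (c) Replace $\nu$ by $\nu'=\delta\nu+\frac{1-\delta}t\sum_l\pi(\cdot\mid\tau_l)$.
3. Make $4n^{4mrt+1}$ independent runs of Steps 1–2. Among all vectors $x=\sqrt\nu$ encountered, return one with the largest $\mathbf T(x)$.

---

**Theorem 3.** *For fixed $m,B,\gamma$, Algorithm 1 runs in polynomial time. With probability at least $1-e^{-n}$, it returns a unit vector $x\ge0$ such that $\mathbf T(x)\ge(1-\gamma)\mathbf T(h_C)$ for every $B$-spread set $C$.*

*Proof.* Let $C$ maximize $\mathbf T(h_C)$ among $B$-spread sets, and put $s=|C|$ and $A=\mathrm{Assoc}(C)$. Call $\nu$ *good* if $\mathbf T(\sqrt\nu)\ge(1-\gamma)A/s^{m/2}$. We first analyze a run that draws its tuples from a distribution $\mu$ on $C^m$, and then compare it with a real run.

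*Step 1: the distribution $\mu$.* Restrict $\mathbf T$ to $C^m$. The weight of a prefix is the sum of the entries extending it. While some prefix of length $1\le j<r$ has weight in $(0,\beta A/s^j)$, set to zero all entries whose indices include its vertices. This preserves symmetry and removes at most $m!\,\beta A/s^j$. Each prefix is used at most once, so the remaining total weight is $A'\ge(1-\gamma/2)A$.

Divide by $A'$ to obtain $\mu$, and let $\mu_j$ be the law of its first $j$ coordinates. Then $\mu_j\le2B/s^j$ for $j\le r$, and $\mu_j\ge\beta/s^j$ on its support for $j<r$. Hence every prefix $\tau$ of positive probability and length less than $r$ satisfies

$$\mu(v\mid\tau)\le M\mu_1(v)\quad\text{for all }v.\tag{4}$$

*Step 2: an entropy inequality.* Let $D$ denote relative entropy and $H$ entropy, and put $L=D(\mu_1\|\nu)$. Every iterate $\nu$ is positive, so $\pi>0$ on the support of $\mu$. On that support $\mu=\mathbf T/A'$, and therefore

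$$D(\mu\|\pi)=\log\frac{\mathbf T(\sqrt\nu)}{A'}+\frac m2\big(L+H(\mu_1)\big).$$

Now $H(\mu_1)\le\log s$ and $\log\frac{1-\gamma}{1-\gamma/2}\le-\gamma/2$. So, if $\nu$ is not good,

$$D(\mu\|\pi)\le\tfrac m2L-\tfrac\gamma2.\tag{5}$$

*Step 3: one update.* Suppose the tuples in 2(b) are drawn from $\mu$, while 2(c) is unchanged. We claim that

$$\mathbb E\,D(\mu_1\|\nu')\le\tfrac1rD(\mu\|\pi)+2\delta L+5\delta.\tag{6}$$

The function $d(a,b)=a\log(a/b)-a+b$ is nonnegative and jointly convex, and $D(p\|q)=\sum_vd(p(v),q(v))$. Fix $v$ and put

$$a=\mu_1(v),\quad z=\nu(v),\quad X=\tfrac1t\textstyle\sum_l\mu(v\mid\tau_l),\quad Y=\tfrac1t\sum_l\pi(v\mid\tau_l).$$

Suppose $a>0$, and let $F$ be the event $|X/a-1|>\delta$. By symmetry of $\mu$, each $\mu(v\mid\tau_l)$ has mean $a$. Independence and (4) give $\mathbb E[(X/a-1)^2\mid\tau_l]\le M^2/t$, so $\Pr(F\mid\tau_l)\le\delta^2$ for every $l$. Thus $\Pr(F)\le\delta^2$ and $\mathbb E[Y\mathbf 1_F]\le\delta^2\mathbb EY$.

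Outside $F$, with $w=a/X$,

$$d(a,Y)=w\,d(X,Y)+a\log w+(1-w)Y\le\frac{d(X,Y)}{1-\delta}+2\delta a+\delta Y.$$

Convexity then gives $d(a,\nu'(v))\le d(X,Y)+\delta d(a,z)+2\delta a+\delta Y$. On $F$, the bounds $\delta z\le\nu'(v)\le z+Y$ give $d(a,\nu'(v))\le d(a,z)+a\log(1/\delta)+Y$. Together,

$$\mathbb E\,d(a,\nu'(v))\le\mathbb E\,d(X,Y)+2\delta\,d(a,z)+3\delta a+2\delta\,\mathbb EY.$$

This also holds for $a=0$, since then $X=0$ and $d(0,b)=b$.

Sum over $v$. By joint convexity, $\sum_v\mathbb E\,d(X,Y)\le\mathbb E\,D(\mu(\cdot\mid\tau_1)\|\pi(\cdot\mid\tau_1))$. By the chain rule, the right side equals $D(\mu_r\|\pi_r)/r\le D(\mu\|\pi)/r$. This proves (6).

Since $m\le2r-1$, inequalities (5) and (6) show that, if $\nu$ is not good,

$$\mathbb E\,D(\mu_1\|\nu')\le L-\frac{L+\gamma}{4r}.\tag{7}$$

*Step 4: change of measure.* A *guided* run draws from $\mu$ until it reaches a good iterate, and from $\pi$ afterwards. Let $\sigma\le N$ be the number of updates that draw from $\mu$, and let $L_i$ be the value of $L$ after $i$ updates. Summing (7) gives

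$$\mathbb E\textstyle\sum_{i<\sigma}(L_i+\gamma)\le4rL_0,\qquad\text{where }L_0\le\log\min\{n,2Bn/s\}.$$

A guided run with no good iterate has $\sigma=N$. By Markov's inequality, a guided run therefore succeeds with probability at least $1/2$.

By the chain rule and (5), the law of a guided run has relative entropy at most $t\cdot\frac m2\cdot4rL_0=2mrtL_0$ with respect to the law of a real run. If a real run succeeds with probability $p$, data processing gives $\frac12\log(1/p)-\log2\le2mrtL_0$. Hence

$$p\ge\tfrac14\min\{n,2Bn/s\}^{-4mrt},\tag{8}$$

and all runs fail with probability at most $e^{-n}$. □

We now extract clusters one at a time. Deleting the vertices of each extracted set is unsafe, because small errors in many sets could together cover an undiscovered cluster. We delete hyperedges instead, and keep the sets disjoint by a matching. Put

$$\gamma=\tfrac1{128m},\quad K_0=32e^{2m},\quad K_1=2+\sqrt{2mK_0},\quad K=\max\{8K_0,\,4(3+K_1)/\gamma\}.$$

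---

**Algorithm 2** Clustering by deletion of hyperedges

**Given:** An affinity tensor $\mathbf W\ge0$; bounds $B$ and $\Delta$.

Start with an empty list and repeat:

1. Form $\mathbf T$ from $\mathbf W$ by deleting every hyperedge contained in a current set $\widehat C_l$. If $\mathbf T=0$, stop.
2. Obtain $x$ from Algorithm 1 with parameters $2e^mB$ and $\gamma$. If $\mathbf T(x)\le K\Delta/2$, stop.
3. By sorting $x$, find a set $R$ maximizing $\langle x,h_R\rangle$. With $g=(|R|-1)_{m-1}$, append to the list the pair
$$S=\{v:\mathbf W(\mathbf 1_{\{v\}},\mathbf 1_R,\dots,\mathbf 1_R)\ge g/2\},\qquad q=\lfloor16\Delta^2|R|^{m-1}/g^2\rfloor.$$
4. For all listed pairs $(S_l,q_l)$, recompute disjoint sets $\widehat C_l\subseteq S_l$ with $|S_l\setminus\widehat C_l|\le q_l$. This is a bipartite matching problem with demands.

Return the sets $\widehat C_l$. Abort if a step is impossible or the list grows longer than $n$.

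---

## Perturbation analysis of the method

The following is the main result.

**Theorem 4.** *Fix $m\ge3$ and $B\ge1$. Let $\mathbf W\ge0$ be an affinity tensor, and let $\mathbf W^*$ be the ideal tensor of any partition $C_1,\dots,C_k$. Assume that*

1. *any $r$ vertices of a cluster $C_j$ have codegree at most $Bn_j^{m-r}$ in $C_j$, and*
2. *$\|\mathbf W-\mathbf W^*\|\le\Delta$.*

*Algorithm 2 runs in polynomial time, and the following holds with probability at least $1-(n+1)e^{-n}$. The output sets correspond to distinct clusters, including every cluster with $\lambda_j>K\Delta$, and each satisfies*

$$|\widehat C_j\,\triangle\,C_j|\le2K_0\Delta^2/n_j^{m-1}.$$

*In particular, if all $n_j\ge m$, the number of misclustered vertices is*

$$O\Big(\sum_{j=1}^k\min\Big\{n_j,\frac{\Delta^2}{n_j^{m-1}}\Big\}\Big).\tag{9}$$

*Proof.* Assume that all calls to Algorithm 1 succeed. There are at most $n+1$ of them. We show by induction that the listed pairs can be indexed by a set $J$ of distinct clusters so that

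$$|S_l\triangle C_l|\le q_l\le K_0\Delta^2/n_l^{m-1}\quad\text{and}\quad\lambda_l>K\Delta/8\qquad(l\in J).\tag{10}$$

Given (10), Step 4 is feasible, as the sets $S_l\cap C_l$ show, and every solution has $|\widehat C_l\triangle C_l|\le2q_l$. Also, $n_l^{m/2}>K\Delta/8$ and $K\ge8K_0$ give

$$q_l^{m/2}\le K_0^{m/2}(8/K)^{m-1}\Delta\le\Delta.$$

*Undiscovered clusters survive deletion.* The sets $\widehat C_l$ are disjoint, so $\mathbf T(x)=\mathbf W(x)-\sum_l\mathbf W(x_{\widehat C_l})$. Let $j\notin J$. Each nonempty piece $P=\widehat C_l\cap C_j$ has at most $q_l$ vertices, so $\mathbf W(h_P)\le|P|^{m/2}+\Delta\le2\Delta$. By (2),

$$\mathbf T(h_j)\ge\lambda_j-3\Delta.\tag{11}$$

*Discovered clusters leave little behind.* For a unit vector $x\ge0$, condition 2 and (2) give

$$\mathbf T(x)\le\mathbf W^*(x)-\textstyle\sum_l\mathbf W^*(x_{\widehat C_l})+2\Delta.$$

An uncancelled ideal entry in a discovered cluster $C_l$ has an index in $C_l\setminus\widehat C_l$. There are at most $2mq_ln_l^{m-1}\le2mK_0\Delta^2$ such entries. By Cauchy–Schwarz, they contribute at most $\sqrt{2mK_0}\,\Delta\|x_{C_l}\|^m$. With $a_j=\langle x,h_j\rangle$, (2) and (3) yield

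$$\mathbf T(x)\le\textstyle\sum_{j\notin J}\lambda_ja_j^m+K_1\Delta.\tag{12}$$

*Stopping.* Let $\Lambda=\max_{j\notin J}\lambda_j$, or $0$ if no cluster remains. If $\Lambda\le K\Delta/4$, then (12) forces the algorithm to stop.

Otherwise, by (11), a cluster attaining $\Lambda$ has associativity at least $e^{-m}n_j^m/2$ in $\mathbf T$. Since $\mathbf T\le\mathbf W$, it is $2e^mB$-spread. Theorem 3 gives $\mathbf T(x)\ge(1-\gamma)(\Lambda-3\Delta)$. In particular, the algorithm does not stop while $\Lambda>K\Delta$.

*Locating a new cluster.* If the algorithm continues, then $\Lambda>K\Delta/4$, and (12) gives

$$\textstyle\sum_{j\notin J}\lambda_ja_j^m\ge(1-\gamma)\Lambda-(3+K_1)\Delta\ge(1-2\gamma)\Lambda.$$

As $\sum_ja_j^2\le1$, some $j\notin J$ has $\lambda_ja_j^{m-2}\ge(1-2\gamma)\Lambda$. Since $m\ge3$, it follows that $a_j\ge1-2\gamma$. Also $\lambda_j>K\Delta/8$, so $n_j\ge m$.

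By the choice of $R$, $\|h_R-h_j\|\le2\|x-h_j\|\le4\sqrt\gamma$, so $\langle h_R,h_j\rangle\ge1-8\gamma$. Put $\rho=|R|$, $b=|R\cap C_j|$ and $f=\rho-b$. Then $b^2\ge(1-16\gamma)\rho n_j$, and hence

$$b\ge\left(1-\tfrac1{8m}\right)\max\{\rho,n_j\}.$$

It follows that $b\ge m$ and $f\le(\rho-1)/(4m)$.

*Thresholding.* At a vertex of $C_j$, the vector $\mathbf W^*(\cdot,\mathbf 1_R,\dots,\mathbf 1_R)$ is at least

$$(b-1)_{m-1}\ge g\Big(1-\frac{(m-1)f}{\rho-1}\Big)\ge\frac{3g}4.$$

The first inequality is a union bound for a random tuple of distinct elements of a $(\rho-1)$-set meeting $f$ given elements. At any other vertex, the vector is at most $(f)_{m-1}\le gf/(\rho-1)\le g/4$.

Replacing $\mathbf W^*$ by $\mathbf W$ moves this vector by at most $\Delta\rho^{(m-1)/2}$ in Euclidean norm. Each vertex of $S\triangle C_j$ needs a change of at least $g/4$, so $|S\triangle C_j|\le q$. Finally, $g\ge e^{-m}\rho^{m-1}$ and $\rho^{m-1}\ge n_j^{m-1}/2$ give $q\le K_0\Delta^2/n_j^{m-1}$. This completes the induction.

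For (9), a cluster with $n_j\ge m$ that is never discovered has $\lambda_j\le K\Delta$, and so $n_j\le e^{2m}K^2\Delta^2/n_j^{m-1}$. □

Condition 1 holds with $B=1$ for all affinities in $[0,1]$, including the exponential affinities used by Ghoshdastidar and Dukkipati. It also admits rescaled sparse hypergraphs. For $m=3$, a cluster may contain only about $n_j^2$ hyperedges, each of weight about $n_j$.

To compare with their bound, let all clusters have size at least $s=\epsilon n/k\ge m$. Condition (1) allows a relative perturbation of order $n^{-\alpha}$ in a matrix whose signal is of order $s^m$. The same relative perturbation of the tensor is $\Delta=s^{m/2}n^{-\alpha}$. Then (9) gives a misclustered fraction $O(\epsilon n^{-2\alpha})$ in place of $kn^{-2\alpha}$. A small constant relative perturbation is tolerated however large $k$ is, and unrecoverable small clusters do not affect the large ones.

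Condition 2 and (1) are not nested. For example, $-\mathbf W^*$ satisfies (1). So that every tensor satisfying (1) is covered, we record the matrix counterpart of (9). Its proof uses standard projection arguments, in the spirit of Awasthi and Sheffet (2012).

We use the theorem of Davis and Kahan (1970) in the following form. Let $A,A'$ be symmetric. If $Q$ is the spectral projector of $A$ for an interval, and $P$ is that of $A'$ for the interval enlarged by $w$ at both ends, then $\|(I-P)Q\|_2\le\|A-A'\|_2/w$.

**Proposition 5.** *Let $\mathbf W$ be a real affinity tensor, and let all $n_j>m$. Given $\Gamma\ge\|\widehat W\widehat W^T-\widehat{W^*}\widehat{W^*}^T\|_2$, one can find in polynomial time a clustering with $O(\sum_j\min\{n_j,\Gamma^2/n_j^{2m-1}\})$ misclustered vertices. If (1) holds and all $n_j\ge\epsilon n/k$, this is a fraction $O(\epsilon n^{-2\alpha})$.*

*Proof.* Delete the diagonals of the two matrices to obtain $A,A^*$, with $\|A-A^*\|_2\le2\Gamma$. Put $\kappa(s)=(s-1)_m$. Then $A^*h_j=\kappa(n_j)h_j$, and all other eigenvalues of $A^*$ are negative.

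Call an integer $s\in(m,n]$ *admissible* if $\varepsilon_s=20\Gamma/\kappa(s)\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. For such $s$ and $1\le i\le5$, let $Q_i,P_i$ be the spectral projectors of $A,A^*$ for $\kappa(s)[1-\frac i{10},1+\frac i{10}]$. Then

$$\|(I-P_{i+1})Q_i\|_2\le\varepsilon_s,\qquad\|(I-Q_{i+1})P_i\|_2\le\varepsilon_s\qquad(i\le4).$$

The range of $P_i$ is spanned by the $h_j$ with $j$ in some set $J_i$. These clusters have sizes in $s[1-\frac i{10},1+\frac i{10}]$, because $\kappa(s)/s$ is increasing.

For each admissible $s$ and each vertex $v$, form $S=\{u:(Q_2)_{uv}\ge1/(2s)\}$. Accept it if $0.8s\le|S|\le1.2s$ and $\|(I-Q_2)\mathbf 1_S\|\le\sqrt s/50$. An accepted set has $\|(I-P_3)\mathbf 1_S\|\le\sqrt s/40$. Rounding $P_3\mathbf 1_S$ shows that $S$ differs in at most $s/400$ vertices from a union of clusters in $J_3$. By size, this union is a single cluster $C_j$.

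Refine $S$ to $S'=\{u:(Q_4\mathbf 1_S)_u\ge1/2\}$. With $z=\mathbf 1_S-\mathbf 1_{C_j}$,

$$Q_4\mathbf 1_S-\mathbf 1_{C_j}=P_5Q_4z+(I-P_5)Q_4z-(I-Q_4)\mathbf 1_{C_j}.$$

The entries of the first term have magnitude at most $\|z\|/\sqrt{s/2}<1/4$, and the other terms have norm $O(\varepsilon_s\sqrt s)$. Hence $|S'\triangle C_j|=O(\varepsilon_s^2s)=O(\Gamma^2/n_j^{2m-1})$, and this is at most $n_j/10$. Two refined sets thus represent the same cluster exactly when they share more than half of the larger set. Keep one set for each represented cluster, and resolve overlaps arbitrarily.

It remains to count the vertices of unrepresented clusters. Suppose $j\in J_1$, $v\in C_j$ and $\|Q_2(I-P_3)\mathbf 1_{\{v\}}\|\le\varepsilon_0/\sqrt s$. Then $Q_2\mathbf 1_{\{v\}}$ is within $O(\varepsilon_0/\sqrt s)$ of $\mathbf 1_{C_j}/n_j$. The resulting $S$ has $|S\triangle C_j|=O(\varepsilon_0^2s)$, so it is accepted and represents $C_j$.

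Since $\operatorname{rank}Q_2\le|J_3|$, we have $\|Q_2(I-P_3)\|_F^2\le\varepsilon_s^2|J_3|$. The unrepresented clusters in $J_1$ therefore contain

$$O(s\varepsilon_s^2|J_3|)=O\Big(\textstyle\sum_{j\in J_3}\min\{n_j,\Gamma^2/n_j^{2m-1}\}\Big)$$

vertices. Sum this over admissible $s$, chosen greedily from the smallest so that successive values of $\kappa(s)$ differ by a factor greater than $1.1$. The sets $J_1$ cover all clusters of admissible size, and each cluster lies in $O(1)$ of the sets $J_3$. Every other cluster has $n_j=O(\Gamma^2/n_j^{2m-1})$. □

## Complexity and optimality

We count arithmetic operations, square roots and random draws at unit cost. One update in Algorithm 1 takes $O(n^m+tn)$ operations. If all clusters have size at least $\epsilon n/k$, then (8) shows that $(k/\epsilon)^{O(1)}\log n$ runs per call suffice for overall failure probability $1/n$. Algorithm 2 then takes $(k/\epsilon)^{O(1)}n^m\log^2n$ operations. Here the constants depend on $m$ and $B$. The exponent is large, and we make no claim of practicality.

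### Lower bound on the error

Up to integer rounding and a factor depending on $m$, no method improves on (9) in general.

**Proposition 6.** *Suppose the cluster sizes occur in equal pairs, and let $\Delta\ge0$. For every algorithm there is an instance with these sizes, entries in $[0,1]$ and $\|\mathbf W-\mathbf W^*\|\le\Delta$, on which the expected number of misclustered vertices is at least*

$$\tfrac12\textstyle\sum_j\big\lfloor\min\{n_j/2,\ \Delta^2/(mn_j^{m-1})\}\big\rfloor.$$

*Proof.* In each pair of clusters of size $s$, exchange $f=\lfloor\min\{s/2,\Delta^2/(ms^{m-1})\}\rfloor$ vertices from each side. On this pair, the old and new ideal tensors differ in at most $4mfs^{m-1}\le4\Delta^2$ entries. The pairs are disjoint, so the two tensors are within $2\Delta$ in spectral norm. Their average is therefore a valid input for both partitions. The partitions disagree on $2f$ vertices per pair, so the errors of any output against the two add up to at least $\sum_{\text{pairs}}2f$. □

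### The breakdown point

The next result finds the largest perturbation under which a fraction of the vertices independent of $n$ and $k$ can be clustered correctly. It is the same for efficient and for unrestricted algorithms.

**Theorem 7.** *Consider partitions into clusters of a common known size $s\ge m$. Put $\lambda=\lambda(s)$ and fix $0<\eta<1/2$.*

1. *If $\mathbf W\ge0$ satisfies condition 1 of Theorem 4 and $\|\mathbf W-\mathbf W^*\|\le(\frac12-\eta)\lambda$, then a polynomial-time algorithm clusters at least $\eta^7n/(128m)$ vertices correctly, with probability at least $1-ne^{-n}$.*
2. *For every $c>0$ there are a tensor $\mathbf W$ with entries in $\{0,\frac12\}$ and a family of such partitions, each with $\|\mathbf W-\mathbf W^*\|\le(\frac12+\eta)\lambda$, such that every output clusters fewer than $cn$ vertices correctly on average over the family.*

*Proof.* For part 1, repeat the following while at most $\eta n/(2m)$ vertices have been removed. Some cluster retains a subset $C$ of size at least $(1-\frac\eta{2m})s$. A union bound gives $(|C|)_m\ge(1-\eta/2)(s)_m$, so $\mathbf W(h_C)\ge(1+\eta)\lambda/2$. In particular, $C$ is $O(B)$-spread.

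Apply Theorem 3 to the remaining vertices, with $\gamma=\eta/2$. It yields $x$ with $\mathbf W(x)\ge\lambda/2$, and hence $\mathbf W^*(x)\ge\eta\lambda$. By (3), some $j$ has $\langle x,h_j\rangle\ge\eta$. Output and remove $S=\{v:x_v\ge\eta/(2\sqrt s)\}$. Then $|S|\le4s/\eta^2$. Moreover, $\eta\le\eta/2+\sqrt{|S\cap C_j|/s}$, so $|S\cap C_j|\ge\eta^2s/4$.

At least $\eta^3k/(8m)$ disjoint sets are produced, and each cluster serves as $C_j$ for at most $4/\eta^2$ of them. So at least $\eta^5k/(32m)$ distinct clusters can each be matched on at least $\eta^2s/4$ vertices.

For part 2, let $\mathcal V=\mathbb F_s^2$ with $s$ prime. Fix $L>1/c$ and let $s\to\infty$. Take $L$ parallel classes of lines as the partitions, with ideal tensors $\mathbf W^{(1)},\dots,\mathbf W^{(L)}$, and set $\mathbf W=\frac12\sum_i\mathbf W^{(i)}$. Two points lie on only one line, so the entries are $0$ or $\frac12$.

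Mean-zero vectors that are constant on the lines of different classes are orthogonal. Splitting a unit vector $x$ into its mean-zero and constant parts gives

$$\Big(\textstyle\sum_\ell|\langle x,h_\ell\rangle|^m\Big)^{1/m}\le1+(Ls)^{1/m}s^{-1/2}=1+o(1),$$

where $\ell$ ranges over all $Ls$ lines. Up to entries with repeated indices, which contribute $O(Ls^{(m-1)/2})$ to the norm, $\mathbf W-\mathbf W^{(i)}$ equals $\frac12s^{m/2}\sum_\ell\pm h_\ell^{\otimes m}$. Hölder's inequality gives $\|\mathbf W-\mathbf W^{(i)}\|\le(\frac12+o(1))\lambda$.

Fix an output and a matching for each class. At most $Ls$ output sets are ever matched. Lines of different classes share one point, so a matched set $S$ contributes at most $|S|+L^2$ correct vertices in total over the classes. The average number of correct vertices is thus at most $n/L+L^2s$, which is below $cn$ for large $s$. □

### Failure of the multilinear SVD

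Finally, the SVD method can fail on unweighted hypergraphs where Theorem 4 gives a misclustered fraction $O(k^{2-m})$.

**Proposition 8.** *For every sufficiently large fixed $k$, there are $\{0,1\}$-valued affinity tensors with $k$ clusters of size $s\to\infty$ such that*

$$\|\mathbf W-\mathbf W^*\|\le(2mk^{1-m/2}+o(1))\,\lambda(s),$$

*and the SVD method with exact $k$-means misclusters a fraction $1-1/k-o(1)$ of the vertices.*

*Proof.* Take a second partition $Y_1,\dots,Y_k$ with $|Y_a\cap C_j|=s/k$, and let $y(u)$ be the class of $u$. Put $p=2k^{1-m}$. For each $a\le k$ and each $(m-1)$-set $\tau$, draw an independent Bernoulli variable $\xi_a(\tau)$ of mean $p$. An $m$-set $E$ is a hyperedge if it lies in a cluster, or if $\xi_{y(u)}(E\setminus\{u\})=1$ for some $u\in E$. All estimates below hold with probability tending to one.

Entrywise, $\mathbf W-\mathbf W^*$ is nonnegative and at most the sum of $m$ transposes of $\sum_a\mathbf 1_{Y_a}\otimes\xi_a$. Hoeffding's inequality and a net of the unit sphere give $\|\xi_a-\mathbb E\xi_a\|=O(\sqrt n)$. The spectral norm is monotone on nonnegative tensors, so $\|\mathbf W-\mathbf W^*\|\le(mp+o(1))n^{m/2}$, as claimed.

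Put $\theta=(1-p)^m$ and $\omega=p(1-p)^{2m-1}$. Let $u\ne v$ lie outside $\tau$. Then $\mathbb E\mathbf W_{u\tau}=1-\theta+\theta\mathbf W^*_{u\tau}$. The entries $\mathbf W_{u\tau}$ and $\mathbf W_{v\tau}$ can share only the variable $\xi_{y(u)}(\tau)$, so

$$\operatorname{Cov}(\mathbf W_{u\tau},\mathbf W_{v\tau})=\omega\,\mathbf 1[y(u)=y(v)]\,(1-\mathbf W^*_{u\tau})(1-\mathbf W^*_{v\tau}).$$

The products $\mathbf W_{u\tau}\mathbf W_{v\tau}$ for disjoint $\tau$ are independent. Summing over $\tau$ and using Chebyshev's inequality, we obtain, in Frobenius norm,

$$s^{-m}\widehat W\widehat W^T=\theta^2P_C+\omega(k^{m-1}-2)P_Y+\tfrac\omega kP_{CY}+c_0P_0+o(1),\qquad c_0\ge0.$$

Here $P_C,P_Y,P_{CY},P_0$ project onto the vectors that are constant on the clusters, on the $Y_a$, on their intersections, and on $\mathcal V$, respectively.

These projectors commute, $P_CP_Y=P_0$, and the range of $P_{CY}$ contains the other ranges. For large $k$ we have $\omega(k^{m-1}-2)>1\ge\theta^2$. By the Davis–Kahan theorem, the matrix $U$ of leading singular vectors satisfies $\|UU^T-P_Y\|_F=o(1)$.

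Exact $k$-means minimizes $\|\Pi-UU^T\|_F$ over the projectors $\Pi$ of partitions into $k$ parts, so $\|\Pi-P_Y\|_F=o(1)$. Each $Y_a$ is then within $o(n)$ vertices of a union of output parts. As there are only $k$ parts, this union is a single part. Since $|Y_a\cap C_j|=s/k$, only $(1/k+o(1))n$ vertices are clustered correctly. □

## Conclusion

For nonnegative affinities of bounded codegree, closeness to the ideal tensor in spectral norm is enough for partitioning in polynomial time. The error has the optimal order, and for equal clusters the breakdown point is exactly $1/2$. We do not know whether the codegree condition can be removed. Reducing the exponent of the running time to a practical size is also open.
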